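# THE EXACT WORST-CASE COST OF UNIFORM POWER IN PEAK LOAD MINIMIZATION FOR LOAD COUPLED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Cavalcante and Stańczak minimizes the peak load of a load coupled network in which each base station uses one power level and serves one user per resource block. We determine how much lower the peak load can be if the power may vary between blocks and up to $m$ users may be superposed on a block. The interference model, the power limit, and the user association stay unchanged. For every $m$, and every interval containing the signal-to-interference-plus-noise ratios (SINRs) at the uniform-power optimum, we find the exact worst-case improvement factor.

If these SINRs differ by at most a factor $\Delta$ within each cell, the factor is $(1+\sqrt\Delta)^2/(4\sqrt\Delta)$ for $m=1$ and $(1+\sqrt\Delta)/2$ for every $m\ge2$. If none of them is below 0 dB, per-user power alone saves less than 33.5% of the peak load. Under the same floor, unrestricted superposition can gain a factor asymptotic to $\ln\ln b$, where $b$ is the largest SINR. Finally, if the effective noise levels of a superposition schedule differ by at most a factor $\Delta$ within each cell, orthogonal access can replace it with at most $1+\frac14\ln\Delta$ times the load. This constant is also optimal.

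***Index Terms*—** Load coupling, power control, superposition coding, worst-case analysis, converse bounds

## 1. INTRODUCTION

A base station that occupies few of its resource blocks has room for new users and for traffic fluctuations. The largest fraction of occupied blocks in a network, called the peak load, is therefore a natural planning objective. It is commonly studied in the load coupled model, where a cell interferes with the others through its long-term mean power [1–3].

Cavalcante and Stańczak [1] minimize the peak load in this model by power control. They prove that the optimum has equal loads and at least one base station at the power limit, and they compute it by bisection. In their stadium scenario, the peak load falls by about 40%. Their solution is optimal among schemes with one power level per cell and one user per block. A base station could also give different powers to different users, or superpose several users on a block as in non-orthogonal multiple access (NOMA). This raises the question of how much these options can add.

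We answer this question exactly in the worst case. The two structural properties proved in [1] turn the uniform-power optimum into a certificate: its SINRs alone give a lower bound on the peak load of all these more general schemes. For every number of cells from two upward, we construct networks that approach the bound (Proposition 1). We then evaluate the bound for an SINR interval or an SINR floor (Proposition 2) and for a given SINR spread (Proposition 3). Lastly, we determine how much of the gain can be due to superposition rather than to power adaptation (Proposition 4).

The closest studies on load coupled networks are algorithmic. Yang et al. [4] optimize per-user powers for energy and sum rate. You et al. [5] optimize NOMA with user pairs and observe a 31% lower maximum load in simulations, and [6] treats user grouping. We are not aware of earlier sharp bounds on such gains. For a single broadcast channel, the advantage of superposition is classical [7]. Erez [9] quantifies it for two users near the sum-rate optimum, and Caire, Tuninetti, and Verdú [8] quantify the loss of time division in the limit of vanishing power. Our low-SINR examples use second-order expansions in the manner of [8], but our bounds hold at all SINRs, for any number of users, and with intercell coupling. We also borrow the scaling argument for standard interference functions [10], the layered view of superposition coding [11], and the use of duality to bound the loss of constant power [12].

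## 2. SYSTEM MODEL

Inequalities between vectors hold in every coordinate, and $\mathbf 1$ is the all-ones vector.

We consider a single-antenna downlink with $M$ base stations. Base station $i$ serves a fixed, finite, nonempty set $\mathcal N_i$ of users, and these sets are disjoint. The gain from base station $i$ to user $j$ is $g_{i,j}>0$, and the noise power is $\sigma^2>0$. With $K$ resource blocks of bandwidth $B$, a demand of $d_j>0$ bit/s is normalized to $r_j:=d_j\ln 2/(KB)$. Let $q_k$ be the power of base station $k$ averaged over all blocks, including idle ones. The *effective noise* of user $j\in\mathcal N_i$ is

$$n_j(\boldsymbol q):=\frac{1}{g_{i,j}}\Big(\sum_{k\ne i}q_kg_{k,j}+\sigma^2\Big).\tag{1}$$

If base station $i$ uses the power $p_i>0$ on a fraction $\rho_i$ of the blocks, the demands are met when

$$\rho_i=\sum_{j\in\mathcal N_i}\frac{r_j}{\ln(1+p_i/n_j(\boldsymbol q))},\qquad q_i=\rho_ip_i,\qquad i=1,\dots,M.\tag{2}$$

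**Problem 1** [1]. Minimize $\|\boldsymbol\rho\|_\infty$ subject to (2) and $\|\boldsymbol p\|_\infty\le p_{\max}$.

To describe more general schemes, consider $s$ users with effective noise levels $n_1\le\dots\le n_s$ that share a block. Given rates $R_1,\dots,R_s\ge0$ in nats per symbol, define $0=z_0\le z_1\le\dots\le z_s$ by

$$R_k=\ln\frac{n_k+z_k}{n_k+z_{k-1}}.\tag{3}$$

The rates belong to the capacity region of the Gaussian broadcast channel with power $P$ if and only if $z_s\le P$ [13]. Solving (3) gives $z_s=\sum_kn_k(e^{D_k}-e^{D_{k+1}})$, where $D_k=\sum_{l\ge k}R_l$. After summation by parts,

$$z_s=\Pi(\boldsymbol R,\boldsymbol n):=\int_0^\infty\Big[\exp\Big(\sum_{k:\,n_k>\xi}R_k\Big)-1\Big]\,d\xi.\tag{4}$$

This expression does not require the users to be sorted. It is nondecreasing in each $n_k$ and homogeneous of degree one in $\boldsymbol n$.

Let $m\in\{1,2,\dots\}\cup\{\infty\}$. An *$m$-schedule* gives each base station $i$ finitely many *modes* $(t_\ell,P_\ell,\boldsymbol R_\ell)$. Mode $\ell$ occupies a fraction $t_\ell>0$ of the blocks and has power $P_\ell\in[0,p_{\max}]$. Its nonnegative rate vector $\boldsymbol R_\ell$ is indexed by $\mathcal N_i$ and has at most $m$ nonzero entries. With sums taken over the modes of base station $i$, we require

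$$\rho_i=\sum_\ell t_\ell,\qquad q_i=\sum_\ell t_\ell P_\ell,\qquad \Pi(\boldsymbol R_\ell,\boldsymbol n(\boldsymbol q))\le P_\ell,\qquad \sum_\ell t_\ell R_{\ell,j}\ge r_j\quad(j\in\mathcal N_i).$$

**Problem 2.** Find the infimum $c_m$ of $\|\boldsymbol\rho\|_\infty$ over all $m$-schedules.

The case $m=1$ is orthogonal access with arbitrary powers, and $m=2$ is NOMA with pairs. The case $m=\infty$ allows the entire broadcast capacity region, with intercell interference treated as Gaussian noise according to (1). As in [1], loads above one are admitted and indicate overload.

We use three known results.

**Fact 1** [1, Propositions 1 and 2]. If (2) has a solution for some $\boldsymbol p$, then Problem 1 has a unique solution. It has the form $(c^\star\mathbf 1,\boldsymbol p^\star)$ with $\|\boldsymbol p^\star\|_\infty=p_{\max}$.

**Fact 2** [3, Theorem 2]. If $(\boldsymbol\rho',\boldsymbol p')$ and $(\boldsymbol\rho'',\boldsymbol p'')$ satisfy (2) and $\boldsymbol\rho'<\boldsymbol\rho''$, then $\boldsymbol p'>\boldsymbol p''$.

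**Fact 3** (Hoeffding's lemma [14]). For $w\in[0,1]$ and $L\in\mathbb R$, we have $1-w+we^{-L}\le\exp(-wL+L^2/8)$.

When Problem 1 has a solution, we write $\boldsymbol q^\star:=c^\star\boldsymbol p^\star$, and we call $\gamma_j^\star:=p_i^\star/n_j(\boldsymbol q^\star)$ the *reference SINR* of user $j\in\mathcal N_i$. That solution defines a 1-schedule, so $c_\infty\le\dots\le c_2\le c_1\le c^\star$.

## 3. THE PROPOSED BOUNDS

Our aim is to find the supremum of $c^\star/c_m$. Multiplying the power of a user with SINR $\gamma$ by $z$ multiplies its rate by

$$F_\gamma(z):=\frac{\ln(1+\gamma z)}{\ln(1+\gamma)}.$$

Let $0<a<\infty$ and $a\le b\le\infty$. Let $S_m(a,b)$ be the set of all pairs

$$(x,v)=\Big(\Pi\big(\boldsymbol R,(1/\gamma_k)_k\big),\ \sum_{k=1}^s\frac{R_k}{\ln(1+\gamma_k)}\Big),\tag{5}$$

where $s\le m$ is finite, $\boldsymbol R\ge\mathbf 0$, and the $\gamma_k\in[a,b]$ are finite. Here $x$ is the relative power spent on one block, and $v$ is the number of uniform-power blocks that this block replaces. By (3), these are exactly the pairs

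$$x=z_s,\qquad v=\sum_{k=1}^s\big[F_{\gamma_k}(z_k)-F_{\gamma_k}(z_{k-1})\big]\tag{6}$$

with $b\ge\gamma_1\ge\dots\ge\gamma_s\ge a$ and $0=z_0\le\dots\le z_s$. Define

$$G_m(a,b):=\inf_{0<\beta<1}\ \sup_{(x,v)\in S_m(a,b)}\frac{v-\beta x}{1-\beta}.\tag{7}$$

Two rules follow directly from (7).

- **(U)** If some $\beta\in\,]0,1[$ satisfies $v\le(1-\beta)G+\beta x$ on $S_m(a,b)$, then $G_m(a,b)\le G$.
- **(L)** If the closed convex hull of $S_m(a,b)$ contains a point $(x,v)$ with $v\ge x$, then $G_m(a,b)\ge x$.

In particular, $G_m(a,b)\ge1$, because $(1,1)\in S_m(a,b)$. The first result identifies (7) as the worst-case gain in a network.

**Proposition 1.** *(i) Suppose that Problem 1 has a solution and that the reference SINRs of cell $i$ lie in $[a_i,b_i]$ for each $i$. Then*

$$c_m\ge\frac{c^\star}{\max_iG_m(a_i,b_i)}.$$

*(ii) Let $0<G<G_m(a,b)$, $c\in\,]0,1]$, and $M\ge2$. There is a network with $M$ base stations that has $c^\star=c$, all reference SINRs in $[a,b]$, and $c_m<c^\star/G$. If $M\ge1+1/(ac)$, each of its users is served by the base station with the largest gain.*

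*Proof.* (i) Put $G:=\max_iG_m(a_i,b_i)$, which we may assume finite. Suppose that an $m$-schedule has $\|\boldsymbol\rho\|_\infty<c^\star/G$. The demands are positive, so $\lambda:=\min_kq_k/q_k^\star>0$. By Fact 1, some base station $k$ has $q_k^\star=c^\star p_{\max}>\rho_kp_{\max}\ge q_k$. Hence $\lambda<1$.

Let cell $i$ attain the minimum defining $\lambda$. By (1),

$$n_j(\boldsymbol q)\ge\lambda n_j(\boldsymbol q^\star)=\lambda p_i^\star/\gamma_j^\star\qquad(j\in\mathcal N_i).$$

For each mode $\ell$ of this cell, let $(x_\ell,v_\ell)\in S_m(a_i,b_i)$ be the pair (5) formed from $\boldsymbol R_\ell$ and the reference SINRs. Monotonicity and homogeneity of $\Pi$ give $x_\ell\le P_\ell/(\lambda p_i^\star)$. Cell $i$ has load $c^\star$ at the solution to Problem 1, so

$$\sum_\ell t_\ell x_\ell\le\frac{q_i}{\lambda p_i^\star}=c^\star,\qquad \sum_\ell t_\ell v_\ell\ge\sum_{j\in\mathcal N_i}\frac{r_j}{\ln(1+\gamma_j^\star)}=c^\star.$$

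Thus $c^\star\le\sum_\ell t_\ell(v_\ell-\beta x_\ell)/(1-\beta)$ for every $\beta\in\,]0,1[$. By (7), $c^\star\le\rho_iG$, a contradiction.

(ii) We first show that the convex hull of $S:=S_m(a,b)$ meets the open quadrant $\{(x,v):x<G<v\}$. Otherwise, a separating line gives $\mu,\beta\ge0$, not both zero, such that

$$\mu v-\beta x\le(\mu-\beta)G\quad\text{on }S.$$

The set $S$ contains $(x,F_a(x))$ for every $x\ge0$. Taking $x=0$ gives $\mu\ge\beta$, so we may normalize $\mu=1$. Letting $x\to\infty$ excludes $\beta=0$, and $F_a(1/2)>1/2$ excludes $\beta=1$. Now (U) contradicts $G<G_m(a,b)$.

There is therefore a finite convex combination $(\bar x,\bar v)=\sum_\ell w_\ell(x_\ell,v_\ell)$ of points of $S$, with all $w_\ell>0$, such that $\bar x<G<\bar v$. Since $\bar v>0$, we also have $\bar x>0$. Put $\theta:=\bar v/\bar x>1$. Choose $\epsilon>0$ such that $\epsilon\theta\le1$ and $\epsilon\theta x_\ell\le1$ for all $\ell$.

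Through (5), each pair $(x_\ell,v_\ell)$ comes from at most $m$ users with parameters $\gamma_j$ and rates $R_{\ell,j}$. Discard users with zero rate, and regard users from different pairs as distinct. Give every cell a copy of all these users. User $j$ from pair $\ell$ has demand $r_j=cw_\ell R_{\ell,j}/\bar v$ and direct gain $\gamma_j$. All cross gains equal $h$, and we set

$$p_{\max}=1,\qquad \sigma^2=\epsilon(\theta-1)<1,\qquad h=\frac{1-\sigma^2}{(M-1)c}.$$

If $M\ge1+1/(ac)$, then $h<a$, which gives the claim on the association.

We have $n_j(c\mathbf 1)=1/\gamma_j$ and $\sum_{j\in\mathcal N_i}r_j/\ln(1+\gamma_j)=c$. Hence $(c\mathbf 1,\mathbf 1)$ is feasible for Problem 1. If $c^\star<c$, Fact 2 would give $\boldsymbol p^\star>\mathbf 1$, which is infeasible. So $(c\mathbf 1,\mathbf 1)$ is the solution, and the reference SINRs are the $\gamma_j$.

Now let every cell use the modes $(cw_\ell/\bar v,\ \epsilon\theta x_\ell,\ \boldsymbol R_\ell)$. They meet the demands and the power limit, and they give $\boldsymbol q=\epsilon c\mathbf 1$. Moreover,

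$$n_j(\boldsymbol q)=\frac{\epsilon(1-\sigma^2)+\sigma^2}{\gamma_j}\le\frac{\epsilon\theta}{\gamma_j},$$

so $\Pi(\boldsymbol R_\ell,\boldsymbol n(\boldsymbol q))\le\epsilon\theta x_\ell$. This is an $m$-schedule with load $c/\bar v<c/G$ in every cell. □

Part (i) needs only the smallest and largest SINR of each cell at the solution computed in [1]. To evaluate it, write $L=\ln(1+\gamma)$ and define

$$\eta(\gamma):=F_\gamma'(1)=\frac{1-e^{-L}}{L},\qquad \zeta(\gamma):=\frac{(1+\gamma)L-\gamma}{\gamma^2},\qquad \kappa(\gamma):=\frac{1-\eta(\gamma)+\eta(\gamma)\ln\eta(\gamma)}{L}.$$

Note that $1/\eta(\gamma)=1+\gamma\zeta(\gamma)$.

**Lemma 1.** *(i) The functions $\eta$ and $\zeta$ are strictly decreasing, with $0<\eta<1$ and $0<\zeta<1/2$.*

*(ii) $F_\gamma(z)$ is nondecreasing in $\gamma$ if $z\le1$, and nonincreasing in $\gamma$ if $z\ge1$.*

*(iii) $\gamma\,\partial_\gamma F_\gamma(z)\le\kappa(\gamma)$ for all $z\ge0$, with equality at $z=\zeta(\gamma)$.*

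*(iv) $0\le\kappa(\gamma)\le\dfrac{\gamma}{8(1+\gamma)}\le\dfrac{1-\eta(\gamma)}{4}$.*

*Proof.* Part (i) follows from $\eta=\int_0^1e^{-Lt}dt$ and $\zeta=\int_0^1\frac{1-t}{1+\gamma t}dt$. With $y=1+\gamma z$, differentiation gives

$$\gamma\,\partial_\gamma F_\gamma(z)=\frac{1-1/y-\eta(\gamma)\ln y}{L}.\tag{8}$$

For $z>0$, this equals $F_\gamma(z)\,(\eta(\gamma z)-\eta(\gamma))$, which proves (ii). The right side of (8) is largest at $y=1/\eta(\gamma)$, which proves (iii). Taking $z=0$ in (iii) gives $\kappa\ge0$.

By (i), the maximizer $y=1+\gamma\zeta$ lies in $[1,e^L]$. Hence $1/y=1-w+we^{-L}$ for some $w\in[0,1]$. By (8) and Fact 3,

$$L\kappa=\eta\,(wL-\ln y)\le\eta L^2/8.$$

Since $\eta L=\gamma/(1+\gamma)$, this is the middle inequality in (iv). The last inequality is equivalent to $\tanh(L/2)\le L/2$. □

For $\beta\in\,]0,1[$, let

$$\Phi_\gamma(\beta):=\max_{z\ge0}\big(F_\gamma(z)-\beta z\big)=\frac1L\Big(\ln\frac{\gamma}{\beta L}-1\Big)+\frac\beta\gamma.$$

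We also need the constant

$$\beta_a:=\max_{z\ge1}\frac{F_a(z)-1}{z}.$$

This maximum is attained at the point $z_a>1$ where $F_a'(z_a)=\beta_a$, so $0<\beta_a<1$. Put $W_a(x):=\beta_ax$ for $0\le x\le z_a$ and $W_a(x):=F_a(x)-1$ for $x\ge z_a$. The function $W_a$ is concave and differentiable, its slopes lie in $]0,\beta_a]$, and $W_a\ge\max\{0,F_a-1\}$.

**Proposition 2.** *Let $0<a\le b<\infty$.*

*(i) $G_1(a,b)=\inf_{0<\beta<1}\max\{\Phi_a(\beta),\Phi_b(\beta)\}/(1-\beta)$.*

*(ii) $G_\infty(a,b)$ is the unique solution $G\ge1$ of*

$$G-F_a(G)=J(a,b):=\int_a^b\kappa(\gamma)\,\frac{d\gamma}{\gamma}.\tag{9}$$

*For fixed $a$, we have $G_\infty(a,b)/\ln\ln b\to1$ as $b\to\infty$.*

*(iii) For finite $m$, $G_m(a,\infty)$ is the unique positive solution of $G=m+W_a(G)$. In particular,*

$$G_1(a,\infty)=\frac1{1-\beta_a},\qquad m\le G_m(a,\infty)\le\frac{m}{1-\beta_a}.$$

*Proof.* (i) By Lemma 1(ii), $F_\gamma\le\max\{F_a,F_b\}$ for all $\gamma\in[a,b]$. The claim follows from (7).

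(ii) On $[1,\infty[$ we have $F_a'\le\eta(a)<1$, so $x-F_a(x)$ increases strictly from $0$ to $\infty$. Thus (9) has a unique solution $G\ge1$. Put $\gamma_{s+1}:=a$ and sum (6) by parts. Lemma 1(iii) and $\kappa\ge0$ give

$$v=F_a(x)+\sum_{k=1}^s\int_{\gamma_{k+1}}^{\gamma_k}\partial_\gamma F_\gamma(z_k)\,d\gamma\le F_a(x)+J(a,b).\tag{10}$$

Bounding $F_a$ by its tangent at $G$ yields $v\le G+F_a'(G)(x-G)$. Hence (U) gives $G_\infty(a,b)\le G$.

Conversely, take a partition $b=\gamma_1\ge\dots\ge\gamma_s=a$. Set $z_k=\zeta(\gamma_k)$ for $k<s$, and set $z_s=G$. These values are nondecreasing by Lemma 1(i). As the mesh tends to zero, the sum in (10) tends to $J(a,b)$, by uniform continuity and the equality case of Lemma 1(iii). So $(x,v)\to(G,G)$, and (L) applies.

For the limit, note that $\kappa(\gamma)\ln\gamma\to1$ as $\gamma\to\infty$. Therefore $J(a,b)/\ln\ln b\to1$, while $F_a(G)=o(G)$ as $G\to\infty$.

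(iii) The equation has a unique positive solution $G$ because the slopes of $W_a$ are at most $\beta_a<1$. Write (6) as

$$v=\sum_k\int_{z_{k-1}}^{z_k}F'_{\gamma_k}(z)\,dz.$$

In each integral, the part with $z\le1$ contributes at most $F_{\gamma_k}(1)=1$. For $z\ge1$, both factors in $zF_\gamma'(z)=F_\gamma(z)\eta(\gamma z)$ are nonincreasing in $\gamma$, so $F'_{\gamma_k}(z)\le F_a'(z)$. Hence

$$v\le m+\max\{0,F_a(x)-1\}\le m+W_a(x).$$

The tangent to $W_a$ at $G$ and rule (U) give $G_m(a,\infty)\le G$.

For the reverse inequality, let $T\to\infty$ with

$$\gamma_k=\exp\big(T^{2(m-k+1)}\big),\qquad z_k=\gamma_k^{-1/T},\qquad k=1,\dots,m.$$

Then $z_m\to0$, $F_{\gamma_k}(z_k)\to1$, and $\gamma_kz_{k-1}\to0$. The pair (6) therefore tends to $(0,m)$. If we replace $(\gamma_m,z_m)$ by $(a,x)$ with $x\ge1$, it tends to $(x,m-1+F_a(x))$. So the closed convex hull of $S_m(a,\infty)$ contains the graph of $m+W_a$, including the point $(G,G)$. Rule (L) applies.

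The two-sided bound follows from $0\le W_a(G)\le\beta_aG$. Finally, $1+\beta_az_a=F_a(z_a)\le z_a$ shows that $1/(1-\beta_a)\le z_a$. Hence $1/(1-\beta_a)$ solves the equation for $m=1$. □

Thus, under an SINR floor $a$, per-user power saves at most the fraction $\beta_a$ of the peak load, however strong the other users are. No smaller fraction is valid for all networks. A floor alone gives no finite bound on the gain of unrestricted superposition.

We next remove the floor and restrict only the spread within a cell.

**Proposition 3.** *Let $\Delta>1$. Consider all networks in which Problem 1 has a solution and the reference SINRs within each cell differ by at most a factor $\Delta$. Over these networks,*

$$\sup\frac{c^\star}{c_1}=\frac{(1+\sqrt\Delta)^2}{4\sqrt\Delta},\qquad \sup\frac{c^\star}{c_m}=\frac{1+\sqrt\Delta}{2}\quad(2\le m\le\infty).$$

*Proof.* By Proposition 1, it suffices to compute $\sup_{a>0}G_m(a,b)$ with $b=\Delta a$.

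*Upper bound for $m=1$.* Set

$$\gamma_0=\sqrt{ab},\qquad u=\frac1{\zeta(\gamma_0)},\qquad \beta=\eta(\gamma_0)=\frac{u}{u+\gamma_0}.$$

Fix $\gamma\in[a,b]$, and let $z$ be the maximizer defining $\Phi_\gamma(\beta)$, so that $F_\gamma'(z)=\beta$. The difference $F_\gamma'(1)-\beta=\eta(\gamma)-\eta(\gamma_0)$ has the sign of $\gamma_0-\gamma$. The difference

$$F_\gamma'(\gamma_0/\gamma)-\beta=\frac1{1+\gamma_0}\Big(\frac{\gamma}{\ln(1+\gamma)}-\frac{\gamma_0}{\ln(1+\gamma_0)}\Big)$$

has the opposite sign. Hence $\gamma z$ lies between $\gamma_0$ and $\gamma$.

The function $\phi(\xi):=(1+u/\xi)\ln(1+\xi)$ has derivative $(1-u\zeta(\xi))/(1+\xi)$. By Lemma 1(i), it decreases up to $\gamma_0$ and increases afterwards. Therefore $\phi(\gamma z)\le\phi(\gamma)$, which means that $F_\gamma(z)\le z(u+\gamma)/y$ with $y:=u+\gamma z$. Two applications of the arithmetic-geometric mean inequality give

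$$\begin{aligned}\gamma\,\Phi_\gamma(\beta)&\le u+\gamma+\beta u-\beta y-\frac{u(u+\gamma)}{y}\le\big(\sqrt{u+\gamma}-\sqrt{\beta u}\big)^2\\&=\frac{\big(\sqrt{(u+\gamma)(u+\gamma_0)}-u\big)^2}{u+\gamma_0}\le\frac{(\gamma+\gamma_0)^2}{4(u+\gamma_0)}.\end{aligned}$$

Since $1-\beta=\gamma_0/(u+\gamma_0)$ and $\Delta^{-1/2}\le\gamma/\gamma_0\le\Delta^{1/2}$, we obtain

$$\frac{\Phi_\gamma(\beta)}{1-\beta}\le\frac{(\gamma+\gamma_0)^2}{4\gamma\gamma_0}\le\frac{(1+\sqrt\Delta)^2}{4\sqrt\Delta}.$$

Proposition 2(i) now gives the bound.

*Upper bound for $m\ge2$.* Let $G=(1+\sqrt\Delta)/2$. The inequality $\ln(1+a)\ge2a/(2+a)$ gives $F_a'(x)\le(1+a/2)/(1+ax)$. Apply Lemma 1(iv), substitute $\gamma=a(2x-1)^2$, and use $(2x-1)^2\ge x$ for $x\ge1$:

$$\begin{aligned}J(a,b)&\le\int_a^b\frac{d\gamma}{8(1+\gamma)}=\int_1^G\frac{a(x-1/2)}{1+a(2x-1)^2}\,dx\\&\le\int_1^G\frac{a(x-1/2)}{1+ax}\,dx\le\int_1^G\big(1-F_a'(x)\big)\,dx=G-F_a(G).\end{aligned}$$

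By Proposition 2(ii), $G_m(a,b)\le G_\infty(a,b)\le G$.

*Lower bounds.* We let $a\to0$ and use, for fixed $z$, the expansion

$$F_\gamma(z)=z+\tfrac12\gamma z(1-z)+O(\gamma^2).$$

For $m\ge2$, take $(\gamma_1,\gamma_2)=(b,a)$ and $(z_1,z_2)=(1/2,x)$ in (6). Then

$$v-x=\tfrac a8\big(\Delta-(2x-1)^2\big)+O(a^2).$$

For fixed $x$ with $1\le x<(1+\sqrt\Delta)/2$, this is positive when $a$ is small. Rule (L) gives the claim.

For $m=1$, take the two pairs $(x,F_\gamma(x))$ with

$$(\gamma,x)=\Big(b,\frac{1+\Delta^{-1/2}}2\Big)\qquad\text{and}\qquad(\gamma,x)=\Big(a,\frac{1+\Delta^{1/2}}2\Big).$$

Up to $O(a^2)$, their values of $v-x$ are $a(\Delta-1)/8$ and $-a(\Delta-1)/8$. Mix them with fixed weights $w>1/2$ and $1-w$. The mixture has $v>x$ when $a$ is small, so (L) applies. As $w\downarrow1/2$, its first coordinate tends to $(1+\sqrt\Delta)^2/(4\sqrt\Delta)$. □

The first constant is that of Kantorovich's inequality for the ratio $\sqrt\Delta$. Both constants grow like $\sqrt\Delta$. The next result shows that, once powers may vary between users, superposition adds only a logarithmic factor. Here the spread is measured at the schedule being replaced.

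**Proposition 4.** *Let $\Delta>1$ and $C:=1+\frac14\ln\Delta$.*

*(i) Suppose that an $\infty$-schedule has loads $\boldsymbol\rho$ and mean powers $\boldsymbol q$, and that the values $n_j(\boldsymbol q)$ within each cell differ by at most a factor $\Delta$. Then there is a 1-schedule with $\boldsymbol\rho'\le C\boldsymbol\rho$ and $\boldsymbol q'\le\boldsymbol q$. In particular, $c_1\le Cc_\infty$ if the spread condition holds for every $\boldsymbol q$.*

*(ii) For every $C'<C$, there is a two-cell network that satisfies the spread condition for every $\boldsymbol q$ and has $c_1>C'c_\infty$.*

*Proof.* (i) Fix $\lambda\ge0$, and define

$$\tau(n):=\min_{0<p\le p_{\max}}\frac{1+\lambda p}{\ln(1+p/n)},\qquad E(n,z):=\tau(n)\ln(1+z/n).$$

We first prove that

$$E(n,z)-E(n',z)\le\tfrac14\ln(n'/n)\qquad(0<n\le n',\ z\ge0).\tag{11}$$

Let $p$ attain $\tau(n')$, and put $\gamma'=p/n'$. The derivative of the minimized function is nonpositive at $p$, including when $p=p_{\max}$. This gives $\lambda p/(1+\lambda p)\le\eta(\gamma')$, or equivalently $1+\lambda p\le1/(1-\eta(\gamma'))$. Using the same $p$ to bound $\tau(n)$, and then Lemma 1(iii)–(iv), we get

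$$\begin{aligned}E(n,z)-E(n',z)&\le(1+\lambda p)\big[F_{p/n}(z/p)-F_{\gamma'}(z/p)\big]\\&\le\frac1{1-\eta(\gamma')}\int_{\gamma'}^{\gamma'n'/n}\frac{d\gamma}{8(1+\gamma)}\\&\le\frac{\gamma'\,(n'/n-1)}{8(1+\gamma')(1-\eta(\gamma'))}\le\frac14\Big(\frac{n'}n-1\Big).\end{aligned}$$

Summing this estimate along a geometric partition of $[n,n']$, and refining the partition, proves (11).

Now fix a cell $i$ and write $n_j=n_j(\boldsymbol q)$. For a mode $(t,P,\boldsymbol R)$ of this cell, sort the users as in (3). Since $z_s\le P\le p_{\max}$, the definition of $\tau$ gives $E(n_s,z_s)\le1+\lambda P$. Summation by parts and (11) yield

$$\sum_kR_k\tau(n_k)=E(n_s,z_s)+\sum_{k<s}\big[E(n_k,z_k)-E(n_{k+1},z_k)\big]\le C+\lambda P.$$

Summing over the modes with weights $t_\ell$, we obtain

$$\sum_{j\in\mathcal N_i}r_j\tau(n_j)\le C\rho_i+\lambda q_i\qquad\text{for every }\lambda\ge0.\tag{12}$$

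Serving user $j$ alone on a fraction $t_j$ of the blocks requires the power $n_j(e^{r_j/t_j}-1)$. Let $X$ be the set of pairs $(\rho',q')$ for which there are $t_j\ge r_j/\ln(1+p_{\max}/n_j)$ with

$$\sum_jt_j\le\rho',\qquad\sum_jt_jn_j(e^{r_j/t_j}-1)\le q'.$$

The set $X$ is convex and is preserved when either coordinate increases. It is closed, because the $t_j$ range over a compact set when $\rho'$ is bounded. The minimum of $\rho'+\lambda q'$ over $X$ is the left side of (12).

If $(C\rho_i,q_i)\notin X$, strict separation gives $\mu,\lambda\ge0$ such that

$$\inf_X(\mu\rho'+\lambda q')>\mu C\rho_i+\lambda q_i.$$

Since $\rho'\ge0$ on $X$, this inequality survives a small increase of $\mu$. We may therefore normalize $\mu=1$, which contradicts (12). Hence $(C\rho_i,q_i)\in X$.

Use the corresponding single-user modes in every cell. Then $\boldsymbol\rho'\le C\boldsymbol\rho$ and $\boldsymbol q'\le\boldsymbol q$. Since $\boldsymbol n(\boldsymbol q')\le\boldsymbol n(\boldsymbol q)$, these modes form a 1-schedule.

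(ii) Take a partition $1=\nu_1<\dots<\nu_s=\Delta$. Define the step function $D$ to be $1$ on $[0,1[$, $1/(2\sqrt{\nu_j})$ on $[\nu_j,\nu_{j+1}[$, and $0$ on $[\Delta,\infty[$. Let $\omega_j>0$ be its downward jump at $\nu_j$. As the mesh tends to zero, both of the quantities

$$I_1:=\sum_j\omega_j\sqrt{\nu_j}=\int_0^\infty\frac{D(\xi)}{2\sqrt\xi}\,d\xi,\qquad I_2:=\int_0^\infty D(\xi)^2\,d\xi$$

tend to $C$.

Give each of the two cells $s$ users with direct gains $1/\nu_j$ and demands $r_j=\delta\omega_j$, where $\delta>0$. By (4),

$$\Pi_0:=\Pi(\boldsymbol r,\boldsymbol\nu)=\sum_j\nu_jr_j+\tfrac12\delta^2I_2+O(\delta^3).$$

Let all cross gains equal $h=1/(\Pi_0+\delta^3)$, and set $\sigma^2=1/\Pi_0-h$ and $p_{\max}=1$. Within a cell, $n_j(\boldsymbol q)$ is proportional to $\nu_j$, so the spread is $\Delta$ for every $\boldsymbol q$. Since $n_j(\mathbf 1)=\nu_j/\Pi_0$, the single mode $(1,1,\boldsymbol r)$ in each cell is an $\infty$-schedule. Thus $c_\infty\le1$.

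In any 1-schedule, let $i$ be a cell with the smaller mean power. Its users have $n_j(\boldsymbol q)\ge\nu_jhq_i$. Let $j(\ell)$ and $R_\ell$ be the user and the rate of mode $\ell$ in that cell, ignoring modes with zero rate. From $q_i\ge\sum_\ell t_\ell n_{j(\ell)}(\boldsymbol q)(e^{R_\ell}-1)$ and the Cauchy–Schwarz inequality,

$$\frac1h\ge\sum_\ell t_\ell\nu_{j(\ell)}\Big(R_\ell+\frac{R_\ell^2}2\Big)\ge\sum_j\nu_jr_j+\frac{\delta^2I_1^2}{2\rho_i}.$$

Hence $c_1\ge I_1^2/(I_2+O(\delta))$. A fine partition followed by a small $\delta$ brings this bound arbitrarily close to $C$. □

The example in (ii) need not be overloaded. Multiplying all demands by a constant and dividing all cross gains by the same constant multiplies every load by that constant.

## 4. NUMERICAL EXAMPLES

All values in this section are rounded evaluations of the formulas above. Table 1 applies to any network whose reference SINRs are at least $a$.

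**Table 1.** Worst-case gains over the solution to Problem 1 under an SINR floor.

| Floor $a$ | Saving $\beta_a$ with per-user power | $G_1(a,\infty)$ | $G_2(a,\infty)$ |
|---|---|---|---|
| −10 dB | 65.5% | 2.90 | 5.80 |
| 0 dB | 33.5% | 1.50 | 3.01 |
| 10 dB | 14.4% | 1.17 | 2.34 |
| 20 dB | 7.9% | 1.09 | 2.17 |

A ceiling on the SINRs tightens these limits considerably. Suppose that all reference SINRs lie between 0 dB and 20 dB. Proposition 2 gives $G_1(1,100)\approx1.19$, so per-user power saves at most about 16%. It also gives $J(1,100)\approx0.45$ and $G_\infty(1,100)\approx2.06$, so unrestricted superposition saves at most about 51%.

A small network comes close to the first of these limits. Mix the pairs $(1.9,F_1(1.9))$ and $(0.43,F_{100}(0.43))$ with equal weights. This gives $\bar x=1.165$ and $\bar v\approx1.178$. The construction in Proposition 1(ii) then yields two cells with two users each and $c^\star/c_1>1.17$.

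If only a spread of 20 dB is known, the constants in Proposition 3 are $3.025$ and $5.5$. For the same spread, the constant in Proposition 4 is about $2.15$.

## 5. SUMMARY AND CONCLUSIONS

Within the load coupled model, we have determined the exact worst-case factor by which per-block power control and superposition can lower the optimal peak load of [1]. The bound can be computed from the SINRs of that solution, and it does not grow with the size of the network. Under an SINR floor, the gain is bounded when the number of users per block is bounded. With unrestricted superposition, the worst-case gain grows like the double logarithm of the largest SINR. Under a spread $\Delta$, it has order $\sqrt\Delta$, whereas superposition improves on optimized orthogonal access by at most $1+\frac14\ln\Delta$ when the effective noise levels obey the same spread bound.

The extremal networks are interference limited, and their gains are not derived from a geometric pathloss law, so a given deployment may gain less. The bounds do not cover changes of association, multiple antennas, or coordination of individual resource blocks between cells.
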